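\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\oZ}{\bar Z}
\newcommand{\T}{\top}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[1]{\langle #1\rangle}

\title[Lotka-Volterra systems with Wigner interactions]{Equilibria of large Lotka-Volterra systems\\ with Wigner interactions:\\ the sharp threshold under a fourth moment condition}
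\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a Lotka-Volterra system with $N$ species and interaction matrix $A_N/(\kappa\sqrt N)$, where $A_N$ is a real symmetric Wigner matrix. The growth rates are nonnegative and independent of $A_N$, and their empirical distribution converges with its second moment to a nonzero limit. For $\kappa>2$, Akjouj, Hachem, Ma\"ida and Najim found the limiting distribution of the equilibrium when the entries are Gaussian or have moments of all orders. We extend their theorem to every $\kappa>\sqrt2$ and every entry distribution with a finite fourth moment. Almost surely, for large $N$, the system has a single non-invadable equilibrium, which is globally stable and has the predicted limiting distribution. We also obtain the limits of the proportion of surviving species and of the largest eigenvalue of their interaction matrix. Both conditions are sharp: some trajectories blow up when $\kappa<\sqrt2$, and the fourth moment is necessary for almost sure uniqueness and global stability on the whole range $\kappa>\sqrt2$.
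\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Equilibrium of a large Lotka-Volterra system}
The Lotka-Volterra (LV) equations
\begin{equation}\label{eq:LV}
\frac{d\bs x_N}{dt}(t)=\bs x_N(t)\odot\bigl(\bs r_N-(I_N-\Sigma_N)\bs x_N(t)\bigr),
\qquad \bs x_N(0)\in(0,\infty)^N,
\end{equation}
describe a community of $N$ species with abundances $\bs x_N(t)$, growth rates $\bs r_N\in\RR_+^N$ and interaction matrix $\Sigma_N$; the product $\odot$ is taken entry by entry. The coefficients of a large community are seldom known, and it is customary to draw them at random, see the survey \cite{survey}. One then asks whether the community settles on an equilibrium $\bs x_N^\star$ that does not depend on its initial state, and what this equilibrium looks like for large $N$.

This paper deals with symmetric matrices $\Sigma_N=A_N/(\kappa\sqrt N)$, where the entries of $A_N$ above the diagonal are independent, centered and of unit variance. The computations of Bunin \cite{Bun} and Galla \cite{Gal} predict a single equilibrium with a truncated Gaussian profile for $\kappa>\sqrt2$. Akjouj, Hachem, Ma\"ida and Najim \cite[Theorem 1]{AHMN} proved this for the Gaussian Orthogonal Ensemble (GOE) and $\kappa>2$, by means of Approximate Message Passing (AMP). In the same range they treated non-Gaussian entries, under conditions on the moments of all orders of the entries and of the growth rates \cite[Theorem 3]{AHMN}. They left open the range $\sqrt2<\kappa\le2$ and the convergence of the proportion of surviving species \cite[Remarks 3 and 4]{AHMN}.

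Their method was later carried over to sparse matrices with a variance profile \cite{Hac}, and to Gaussian elliptic matrices \cite{GHN}. For the present model, the hypotheses of these works again amount to $\kappa>2$. Gueddari and Hachem \cite{GH} computed the free energy of a noisy version of \eqref{eq:LV} with deformed GOE interactions. The universality of AMP under a fourth moment tail condition is the subject of \cite{DK}.

We prove the prediction for every $\kappa>\sqrt2$ and for i.i.d.\ entries with a finite fourth moment, under the assumption on the growth rates used in \cite{AHMN} for the GOE. The result includes global stability and the proportion of surviving species. We also show that neither the threshold nor the moment condition can be lowered.

\subsection*{Linear Complementarity Problem}
An equilibrium that no absent species can invade is a solution of the Linear Complementarity Problem (LCP)
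\begin{equation}\label{eq:LCP}
\bs x\succcurlyeq0,\qquad (I_N-\Sigma_N)\bs x-\bs r_N\succcurlyeq0,\qquad
\bs x^\T\bigl((I_N-\Sigma_N)\bs x-\bs r_N\bigr)=0 .
\end{equation}
For $\kappa>2$ the matrix $I_N-\Sigma_N$ is eventually positive definite. Uniqueness and global stability are then classical \cite[Chapter 3]{Tak}, and an approximate solution produced by AMP is automatically close to the true one. For $\kappa<2$ a positive fraction of the eigenvalues of $I_N-\Sigma_N$ are negative, and these arguments are lost. Constructing one solution no longer suffices: all the solutions of \eqref{eq:LCP} must be controlled at once.

\subsection*{First moment method and universality}
In the Gaussian case, the natural tool for this is a first moment computation of Kac-Rice type. Such computations are used in physics to count LV equilibria \cite{Ros} and to detect the trivialization of random landscapes \cite{FLD}. We need a version for approximate solutions, in the spirit of Huang and Sellke \cite{HS}. As in the work of Celentano, Fan and Mei \cite{CFM}, we combine it with the Sudakov-Fernique inequality to get local stability.

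The main difficulty lies in the passage to other entry distributions. A solution of \eqref{eq:LCP} could contain a few dominant species, with abundances as large as $\sqrt N$. The field that they exert on the others depends on the law of the entries, so Lindeberg's replacement method \cite{Cha} does not apply to it. We borrow from Sawhney and Sellke \cite{SS}, who proved the universality of the free energy of spherical spin glasses, the idea of freezing the large coordinates by a union bound. We then describe the rest of the community in an arbitrary field, and show that its feedback on the dominant species is too weak to sustain them. This last step uses the inequality $\kappa>\sqrt2$ once more. Localized unstable directions are excluded in a similar way.

\subsection*{Random matrix model and perspectives}
The law of the entries is fixed throughout, so the sparse models of \cite{AHMN,Hac} are not covered. Neither is the critical value $\kappa=\sqrt2$. The universality of the threshold should not be taken for granted in other models: Remark~\ref{rem:wishart} shows that the analogous extension fails for the Wishart model of \cite{AHMN}.

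\subsection*{Outline of the article}
Section~\ref{sec:main} states the two results. Theorem~\ref{th:main} describes the equilibrium and is proved in Section~\ref{sec:proof}. Theorem~\ref{th:sharp} concerns the optimality of its assumptions and is proved in Section~\ref{sec:sharp}. The random matrix estimates are gathered in Appendix~\ref{app}.

\subsection*{Main notations}
We write $[n]=\{1,\dots,n\}$ and $x_\pm=\max(\pm x,0)$. Functions and the inequalities $\succcurlyeq$, $\succ$ act on vectors entry by entry. For $\bs a,\bs b\in\RR^n$ we set
\[
\ps{\bs a,\bs b}=\frac1n\,\bs a^\T\bs b,\qquad |\bs a|_n=\frac{\|\bs a\|}{\sqrt n},
\]
where $\|\cdot\|$ is the Euclidean norm; for matrices, $\|\cdot\|$ is the spectral norm. If $X$ has $n$ rows, $|X|_n$ is its Frobenius norm divided by $\sqrt n$ and $\mu^X$ is the empirical distribution of its rows. The notation $\mu^{X,Y,\dots}$ refers to the matrices placed side by side. For $S\subset[n]$, the vector $\bs a^S$ equals $\bs a$ on $S$ and $0$ elsewhere, $X_S$ consists of the rows of $X$ indexed by $S$, and $M_{ST}$ is a submatrix of $M$. The law of a random variable is denoted by $\cL(\cdot)$, and $\phi_\tau$ is the density of $\cN(0,\tau^2I_n)$. Finally $G=G_n$ is a normalized GOE matrix: it is symmetric, with independent entries $G_{ij}\sim\cN(0,(1+1_{i=j})/n)$ for $i\le j$.

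\section{Problem statement, assumptions, and main results}\label{sec:main}

\subsection{Equilibria, Wasserstein space and the limiting system}
An equilibrium of \eqref{eq:LV} is \emph{globally stable} if it is Lyapunov stable and if every solution started in $(0,\infty)^N$ exists for all $t\ge0$ and converges to it.

Let $\cP_2(\RR^d)$ be the space of probability measures with a finite second moment, with the quadratic Wasserstein distance $d_2$. A sequence of $N\times d$ matrices $X_N$ is \emph{uniformly square integrable} (u.s.i.) if
\[
\lim_{R\to\infty}\limsup_N\int_{\|x\|>R}\|x\|^2\,\mu^{X_N}(dx)=0 .
\]
We shall use the following facts \cite[Chapter 6]{Vil}. The measures $\mu^{X_N}$ converge for $d_2$ if and only if they converge weakly and $X_N$ is u.s.i. The distance $d_2$ is lower semicontinuous for weak convergence, and $d_2(\mu^X,\mu^Y)\le|X-Y|_N$.

\begin{assumption}\label{ass:r}
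For each $N$, the vector $\bs r_N\succcurlyeq0$ is independent of $\Sigma_N$. Almost surely, $\mu^{\bs r_N}$ converges in $\cP_2(\RR)$ to a deterministic law $\cL(\bar r)$ with $\PP(\bar r>0)>0$.
\end{assumption}

The limit will be expressed through the following system.

\begin{proposition}[{\cite[Theorem 1(i)]{AHMN}}]\label{prop:sys}
Let $\bar r$ be as above and let $\oZ\sim\cN(0,1)$ be independent of $\bar r$. If $\kappa>\sqrt2$, exactly one triple $(\delta,\sigma,\gamma)\in(1/\sqrt2,\infty)\times(0,\infty)\times(0,1)$ satisfies
\begin{equation}\label{eq:sys}
\kappa=\delta+\frac\gamma\delta,\qquad
\sigma^2=\frac1{\delta^2}\,\EE(\sigma\oZ+\bar r)_+^2,\qquad
\gamma=\PP(\sigma\oZ+\bar r>0).
\end{equation}
\end{proposition}

Since $\bar r\ge0$, we always have $\gamma\ge1/2$.

\subsection{The Wigner case}

\begin{assumption}\label{ass:W}
The variables $(A_{ij})_{1\le i\le j}$ are independent, and $A_{ji}=A_{ij}$. The off-diagonal ones have the law of a variable $\chi$ with $\EE\chi=0$ and $\EE\chi^2=1$. The diagonal ones have a common law with a finite second moment. For $\kappa>0$ we set
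\[
A_N=(A_{ij})_{i,j\in[N]},\qquad W_N=\frac{A_N}{\sqrt N},\qquad\Sigma_N=\frac{W_N}\kappa .
\]
\end{assumption}

\begin{assumption}\label{ass:4}
$\EE\chi^4<\infty$.
\end{assumption}

No symmetry or regularity is required of the law of $\chi$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:r}, \ref{ass:W} and \ref{ass:4} hold, let $\kappa>\sqrt2$, and let $(\delta,\sigma,\gamma)$ be given by Proposition~\ref{prop:sys}. The following statements hold with probability one.
\begin{enumerate}[label=(\roman*)]
\item For all large $N$, problem \eqref{eq:LCP} has exactly one solution $\bs x_N^\star$, and it is a globally stable equilibrium of \eqref{eq:LV}.
\item The growth rates and the abundances satisfy
\[
\mu^{\bs r_N,\bs x_N^\star}\xrightarrow[N\to\infty]{\cP_2(\RR^2)}
\cL\Bigl(\bar r,\ (1+\gamma/\delta^2)(\sigma\oZ+\bar r)_+\Bigr).
\]
\item The set $S_N=\{i:x_i^\star>0\}$ of surviving species satisfies
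\[
\frac{|S_N|}N\xrightarrow[N\to\infty]{}\gamma,\qquad
\lambda_{\max}\bigl((\Sigma_N)_{S_NS_N}\bigr)\xrightarrow[N\to\infty]{}\frac{2\sqrt\gamma}\kappa<1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[surviving species]
The first limit in (iii) answers the question of \cite[Remark 4]{AHMN}. The second one says that, although $S_N$ is selected by the matrix, the top eigenvalue has the same limit as for a set chosen independently. The stability margin $1-2\sqrt\gamma/\kappa$ vanishes as $\kappa\downarrow\sqrt2$, in agreement with the prediction of Biroli, Bunin and Cammarota \cite{BBC}.
\end{remark}

\begin{remark}[joint law of the matrices]
In the proof of Theorem~\ref{th:main}, the fact that the $A_N$ are corners of a single array is only used for the norm bounds \eqref{eq:trunc}. If the entries have moments of all orders, as for the GOE, the moment method \cite[Chapter 5]{BS} gives these bounds for any joint law of the $A_N$.
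\end{remark}

\subsection{Optimality of the assumptions}

\begin{theorem}\label{th:sharp}
Let Assumption~\ref{ass:W} hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\EE\chi^4<\infty$ and $\kappa<\sqrt2$. Almost surely, for all large $N$ and every $\bs r_N\succcurlyeq0$, some solutions of \eqref{eq:LV} blow up in finite time.
\item Let $\bs r_N=(1,\dots,1)^\T$. Statement (i) of Theorem~\ref{th:main} holds almost surely for each $\kappa>\sqrt2$ if and only if $\EE\chi^4<\infty$.
\end{enumerate}
\end{theorem}

The two tails act differently in (ii). A large positive entry causes a blow-up, whereas a large negative entry can create a second solution of \eqref{eq:LCP}.

\begin{remark}[Wishart matrices]\label{rem:wishart}
Let $\Sigma_N=B^\T B/(\kappa P)$, where $B$ is $P\times N$ with i.i.d.\ entries distributed as $\chi$, and $N/P\to c$. The limiting system of \cite[Theorem 2]{AHMN} is solvable for $\kappa>(1+\sqrt{c/2})^2$. Take $\chi$ bounded with $\EE\chi_+^2>1/2$, and let $\bs x$ be the positive part of the first row of $B$. By the law of large numbers,
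\[
\frac{\|B\bs x\|^2}{P\|\bs x\|^2}\longrightarrow1+c\,\EE\chi_+^2\qquad\text{in probability}.
\]
For large $c$ the limit exceeds $(1+\sqrt{c/2})^2$. For $\kappa$ between these two values, Lemma~\ref{lem:blow} below gives a blow-up with probability tending to one.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Outline of the proof}
We usually drop the index $N$, and we set
\[
\bs h=\kappa\bs r,\qquad
\Lambda_N=\max\{\ps{\bs x,W\bs x}:\ \bs x\succcurlyeq0,\ |\bs x|_N=1\}.
\]

\subsubsection*{Step 1} Section~\ref{sec:det} reduces uniqueness and global stability to two properties: $\Lambda_N<\kappa$, and every solution of \eqref{eq:LCP} is locally stable.

\subsubsection*{Step 2} Section~\ref{sec:GOE} introduces the \emph{admissible} laws, which are the empirical laws that a GOE matrix can produce with a probability that is not exponentially small. We describe those that satisfy the complementarity relations, in an arbitrary external field.

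\subsubsection*{Step 3} In Section~\ref{sec:transfer} a vector is split into a localized part and a u.s.i.\ part. If the action of the first is regarded as an external field, a Wigner matrix only produces admissible laws.

\subsubsection*{Step 4} Section~\ref{sec:end} shows that the localized part of a solution of \eqref{eq:LCP} is negligible, identifies the limit, and checks the two properties of Step 1.

\subsection{A deterministic criterion for global stability}\label{sec:det}
Let $\Sigma$ be symmetric and $M=I-\Sigma$. We use the classical gradient structure of symmetric LV systems, see \cite{HoSi}. With $V(\bs x)=\bs r^\T\bs x-\frac12\bs x^\T M\bs x$, equation \eqref{eq:LV} reads $\dot x_i=x_i\,\partial_iV$, so that
\begin{equation}\label{eq:lyap}
\frac d{dt}V(\bs x(t))=\sum_ix_i(\partial_iV)^2\ge0 .
\end{equation}
For a solution $\bs x$ of \eqref{eq:LCP}, let $S^+(\bs x)=\{i:(M\bs x-\bs r)_i=0\}$. This set contains the support of $\bs x$.

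\begin{proposition}\label{prop:det}
Suppose that $\bs x^\T M\bs x>0$ for every nonzero $\bs x\succcurlyeq0$, and that $M_{SS}$ is positive definite whenever $S=S^+(\bs x)$ for a solution $\bs x$ of \eqref{eq:LCP}. Then \eqref{eq:LCP} has exactly one solution, and it is globally stable.
\end{proposition}

\begin{proof}
The superlevel sets of $V$ in $\RR_+^N$ are compact, so by \eqref{eq:lyap} all trajectories are global and bounded. In the variables $s_i=2\sqrt{x_i}$, the system is the gradient flow of the polynomial $V(s_1^2/4,\dots,s_N^2/4)$. A bounded trajectory of an analytic gradient flow converges \cite{Loj}, so $\bs x(t)$ has a limit. Since $\frac d{dt}\log x_i=\partial_iV$, at this limit $\partial_iV\le0$, and $x_i=0$ whenever $\partial_iV<0$. Thus the limit solves \eqref{eq:LCP}.

Let $\bs x$ be any solution of \eqref{eq:LCP}, $\bs y=M\bs x-\bs r$ and $S=S^+(\bs x)$. There are $c,C>0$ such that, whenever $\bs x+\bs d\succcurlyeq0$,
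\[
\bs y^\T\bs d\ge c\|\bs d^{S^c}\|,\qquad
\bs d^\T M\bs d\ge c\|\bs d^S\|^2-C\|\bs d\|\,\|\bs d^{S^c}\| .
\]
If moreover $\bs d\neq0$ is small, then $\bs y^\T\bs d+\frac12\bs d^\T M\bs d>0$ and $\bs y^\T\bs d+\bs d^\T M\bs d>0$. The first inequality says that $\bs x$ is a strict local maximum of $V$ on $\RR_+^N$; hence it is Lyapunov stable. The second one shows that $\bs x$ is an isolated solution, because a solution $\bs x+\bs d$ would satisfy $\bs d^\T(\bs y+M\bs d)=-\bs x^\T(\bs y+M\bs d)\le0$.

Consequently $\bs x$ attracts all nearby points of $(0,\infty)^N$, and its basin of attraction in $(0,\infty)^N$ is open and nonempty. These basins partition the connected set $(0,\infty)^N$, so there is only one.
\end{proof}

\subsection{Admissible laws}\label{sec:GOE}

\begin{definition}
A law $\nu\in\cP_2(\RR^3\times\RR^2\times\RR^2)$ is \emph{admissible} if, for every $\eps>0$, there are arbitrarily large integers $n$ and deterministic matrices $K\in\RR^{n\times3}$ such that
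\begin{equation}\label{eq:adm}
\PP\Bigl(\exists X\in\RR^{n\times2}:\ d_2\bigl(\mu^{K,X,G_nX},\nu\bigr)<\eps\Bigr)\ge e^{-\eps n}.
\end{equation}
\end{definition}

A random vector with law $\nu$ is written $(\bar K,\bar x,\bar u,\bar v_1,\bar v_2)$, with $\bar K\in\RR^3$. Three properties follow at once from the definition. Admissible laws form a $d_2$-closed set. Admissibility is preserved when the same linear map is applied to $(\bar x,\bar u)$ and to $(\bar v_1,\bar v_2)$. Finally $\EE\bar x\bar v_2=\EE\bar u\bar v_1$, since $G$ is symmetric.

We need two estimates on the GOE. The first is the comparison used by Montanari and Richard \cite{MR} for nonnegative principal component analysis, where the value $\sqrt2$ already appears.

\begin{lemma}\label{lem:SF}
Let $a,t>0$, let $\bs p\in\RR^n$ and $\emptyset\ne\cC\subset\{\bs u:|\bs u|_n=a\}$ be deterministic, and let $\bs\zeta\sim\cN(0,I_n)$. With probability at least $1-e^{-nt^2/(4a^4)}$,
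\[
\sup_{\bs u\in\cC}\bigl(\ps{\bs u,G\bs u}+2\ps{\bs p,\bs u}\bigr)\le2\,\EE\sup_{\bs u\in\cC}\ps{a\bs\zeta+\bs p,\bs u}+t .
\]
\end{lemma}

\begin{proof}
The Gaussian processes $\ps{\bs u,G\bs u}+2\ps{\bs p,\bs u}$ and $2\ps{a\bs\zeta+\bs p,\bs u}$ have the same mean, and the variances of their increments satisfy
$\frac4n(a^4-\ps{\bs u,\bs u'}^2)\le\frac{8a^2}n(a^2-\ps{\bs u,\bs u'})$.
By the Sudakov-Fernique inequality \cite[Theorem 2.2.3]{AT}, the expected suprema are in the same order. The first process has variance $2a^4/n$, and Gaussian concentration concludes.
\end{proof}

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$. Its logarithmic potential equals $x^2/4-1/2$ at $x\in[-2,2]$, and $\log\omega+1/(2\omega^2)$ at $x=\omega+1/\omega$ with $\omega\ge1$. Therefore, for $s\in[0,1]$,
\begin{equation}\label{eq:Phi}
\Phi(s):=s\int\log|\kappa-\sqrt s\,t|\,\mu_{sc}(dt)=
\begin{cases}
\displaystyle\min_{\ell\ge\kappa/2}\Bigl\{s\log\ell+\frac{(\kappa-\ell)^2}2\Bigr\}&\text{if }s\le\kappa^2/4,\\[8pt]
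\displaystyle\frac{\kappa^2}4-\frac s2+\frac s2\log s&\text{if }s\ge\kappa^2/4 .
\end{cases}
\end{equation}
The minimum is attained at the larger root of $\ell^2-\kappa\ell+s$.

\begin{lemma}\label{lem:det}
There are numbers $\eta(\tau)$, tending to $0$ as $\tau\downarrow0$, such that for each $\tau>0$ and all large $n$, with probability at least $1-e^{-n}$,
\[
\frac1{2n}\log\det\bigl((\kappa I-G_{SS})^2+\tau I\bigr)\le\Phi(|S|/n)+\eta(\tau)\qquad\text{for all }S\subset[n].
\]
\end{lemma}

The proof is in Appendix~\ref{app:det}. The next proposition contains all the Gaussian information that we need. The field $\bar H$ in it has no prescribed sign, which is essential for Step 4.

\begin{proposition}\label{prop:GOE}
Let $(\bar K,\bar x,\bar u,\bar v_1,\bar v_2)$ have an admissible law $\nu$, with $\bar x\ge0$ and $q:=\EE\bar x^2>0$. Set $b=\EE[\bar x\bar v_1]/(2q)$.
\begin{enumerate}[label=(\roman*)]
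\item If $\bar p$ is a linear function of $\bar K$ and $\bar\zeta\sim\cN(0,1)$ is independent of $\bar K$, then
\[
\EE\bar x\bar v_1+2\,\EE\bar p\bar x\le2\sqrt q\,\bigl(\EE(\sqrt q\,\bar\zeta+\bar p)_+^2\bigr)^{1/2}.
\]
In particular $b\le1/\sqrt2$.
\item Let $\kappa>\sqrt2$ and let $\bar H$ be a linear function of $\bar K$. Suppose that $\bar y:=\kappa\bar x-\bar v_1-\bar H$ satisfies $\bar y\ge0$ and $\bar x\bar y=0$. Then $\oZ:=(\bar v_1-b\bar x)/\sqrt q$ is standard Gaussian and independent of $\bar K$. With $\theta:=\kappa-b>\kappa/2$, we have
\begin{equation}\label{eq:profile}
\bar x=\frac1\theta(\sqrt q\,\oZ+\bar H)_+,\qquad\bar y=(\sqrt q\,\oZ+\bar H)_- .
\end{equation}
\item In the setting of (ii), suppose also that $\bar u\bar y=0$ and $\EE\bar u\bar x=0$, and let $a=(\EE\bar u^2)^{1/2}$. If $\bar p$ is a linear function of $(\bar K,\bar x,\bar v_1)$, then
\[
\EE\bar u\bar v_2+2\,\EE\bar p\bar u\le2a\bigl(a^2\,\PP(\bar x>0)+\EE[\bar p^{\,2}1_{\bar x>0}]\bigr)^{1/2}.
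\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a sequence of integers $n\to\infty$, numbers $\eps_n\to0$ and matrices $K=K_n$ satisfying \eqref{eq:adm}. Then $\mu^K\to\cL(\bar K)$ for $d_2$. Let $\cA_n$ be the event that $\|G\|\le3$ and that some $X=(\bs x^0,\bs u^0)$ satisfies $d_2(\mu^{K,X,GX},\nu)<\eps_n$. As $\PP(\|G\|>3)$ is exponentially small, $\PP(\cA_n)\ge e^{-o(n)}$. This bound survives the removal of any event of exponentially small probability. A linear function such as $\bar H$ or $\bar p$, applied row by row, defines a vector $\bs H$ or $\bs p$.

\smallskip\noindent\emph{Proof of (i).}
Apply Lemma~\ref{lem:SF} to $\cC=\{\bs x\succcurlyeq0:|\bs x|_n=\sqrt q\}$. On this set $\ps{\sqrt q\bs\zeta+\bs p,\bs x}\le\sqrt q\,|(\sqrt q\bs\zeta+\bs p)_+|_n$. On $\cA_n$, the vector $\bs x^0$ is at distance $o(1)$ from $\cC$. Use Jensen's inequality, then let $n\to\infty$ and $t\to0$. The choice $\bar p=0$ gives $b\le1/\sqrt2$.

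\smallskip\noindent\emph{Proof of (ii).}
By (i), $b<\kappa/2$. Since $\theta\bar x-\bar y=\sqrt q\,\oZ+\bar H$, formula \eqref{eq:profile} follows from complementarity, and only the law of $(\bar K,\oZ)$ has to be found.

Fix a small $\rho>0$ and put $\tau=\rho^3$. Below, $n$ is large given $\rho$. The constants $C$ do not depend on $n$, $\rho$ or $S$, and $o_\rho(1)$ is a quantity independent of $n$ and $S$ that vanishes with $\rho$. Let $\bar z=\bar x-\bar y$, so that $\bar x=\bar z_+$. To $S\subset[n]$ and $\bs z\in\RR^n$ we associate
\[
s=|S|/n,\qquad\bs x=\bs z^S,\qquad\bs v=\kappa\bs z^S+\bs z^{S^c}-\bs H .
\]
Define
\[
D_S=\bigl\{\bs z:\ |\bs z^S-\bs z_+|_n\le2\rho,\ \ d_2(\mu^{K,\bs z},\cL(\bar K,\bar z))\le2\rho\bigr\}.
\]
Since $\bs v=\bs z+(\kappa-1)\bs x-\bs H$ and $\bar v_1=\bar z+(\kappa-1)\bar x-\bar H$,
\begin{equation}\label{eq:close}
d_2\bigl(\mu^{K,\bs x,\bs v},\cL(\bar K,\bar x,\bar v_1)\bigr)\le C\rho\qquad\text{for }\bs z\in D_S .
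\end{equation}
We shall bound from both sides the expectation of
\begin{equation}\label{eq:Z}
\cZ=\sum_{S\subset[n]}e^{n\Phi(s)}\int_{D_S}\phi_\tau(\bs v-G\bs x)\,d\bs z ,
\end{equation}
which plays the role of a smoothed number of solutions.

\smallskip\noindent\emph{Lower bound.}
Work on $\cA_n$ and on the event of Lemma~\ref{lem:det}. Put
\[
\bs z^0=\bs x^0-(\kappa\bs x^0-G\bs x^0-\bs H),\qquad S=\{i:z_i^0>0\}.
\]
Then $|\bs z^0_+-\bs x^0|_n=o(1)$, and $D_S$ contains the ball $B=\{\bs z:|\bs z-\bs z^0|_n\le\rho\}$. At $\bs z^0$, the vector $\bs v-G\bs x$ equals $\bs e=((\kappa-1)I-G)(\bs z^0_+-\bs x^0)$, so $\|\bs e\|^2=o(n)$. Let $R=\kappa I-G_{SS}$ and use the coordinates
\[
\bs\alpha=(\bs z-\bs z^0)_S,\qquad\bs\beta=(\bs z-\bs z^0)_{S^c}-G_{S^cS}\,\bs\alpha .
\]
The Jacobian is one, and $\bs v-G\bs x=\bs e+(R\bs\alpha,\bs\beta)$. The set $B'=\{\|\bs\alpha\|,\|\bs\beta\|\le\rho\sqrt n/5\}$ lies in $B$ because $\|G\|\le3$. As $B'$ is invariant under $(\bs\alpha,\bs\beta)\mapsto-(\bs\alpha,\bs\beta)$,
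\[
\int_B\phi_\tau(\bs v-G\bs x)\,d\bs z
\ge e^{-\|\bs e\|^2/(2\tau^2)}\int_{B'}\phi_\tau(R\bs\alpha,\bs\beta)\,d\bs\alpha\,d\bs\beta
\ge\frac{e^{-o(n)}(1-25\rho)^2}{\det(R^2+\tau I)^{1/2}} .
\]
For the last step, replace $R^2$ by $R^2+\tau I$ in the exponent and apply Markov's inequality to the resulting Gaussian vectors $\bs\alpha$ and $\bs\beta$, whose covariances are at most $\tau I$. Lemma~\ref{lem:det} now yields
\begin{equation}\label{eq:lower}
\EE\cZ\ge e^{-n\,o_\rho(1)} .
\end{equation}

\smallskip\noindent\emph{Upper bound.}
For a fixed $\bs x$, the vector $G\bs x$ is centered Gaussian with covariance $|\bs x|_n^2I+\bs x\bs x^\T/n$. With $Q=|\bs x|_n^2+\tau^2$ and $\bs z\in D_S$, we get from \eqref{eq:close}
\[
\EE\,\phi_\tau(\bs v-G\bs x)
\le(2\pi Q)^{-n/2}\exp\Bigl(-\frac n{2Q}\Bigl[|\bs v|_n^2-\frac{\ps{\bs x,\bs v}^2}{Q+|\bs x|_n^2}\Bigr]\Bigr)
\le\phi_{\sqrt q}(\bs v)\,e^{n(b^2+C\rho)} .
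\]
We make a change of variables that depends on the size of $S$:
\[
\ell=\max(\theta,\sqrt s),\qquad b'=\kappa-\ell,\qquad
\bs g=\bs v-b'\bs x=\ell\bs z^S+\bs z^{S^c}-\bs H .
\]
Then $d\bs g=\ell^{|S|}d\bs z$, and \eqref{eq:close} gives $\phi_{\sqrt q}(\bs v)\le\phi_{\sqrt q}(\bs g)\exp\bigl(n(b'^2/2-2bb'+C\rho)\bigr)$. The contribution of $S$ to $\EE\cZ$ is thus at most $e^{n(J(s)+C\rho)}$ times the $\cN(0,qI_n)$-measure of the image of $D_S$, where
\[
J(s)=\Phi(s)-s\log\ell-\frac{b'^2}2+(b-b')^2 .
\]
We claim that
\begin{equation}\label{eq:J}
J(s)\le0\ \text{ if }s\le\theta^2,\qquad J(s)\le-(\kappa/2-b)^2\ \text{ if }s>\theta^2 .
\end{equation}
If $s\le\theta^2$, then $J(s)=\Phi(s)-s\log\theta-(\kappa-\theta)^2/2$. By \eqref{eq:Phi} this is nonpositive for $s\le\kappa^2/4$, and its derivative for $\kappa^2/4\le s\le\theta^2$ is $\log(\sqrt s/\theta)\le0$. If $s>\theta^2$, then $\ell^2=s$ and \eqref{eq:Phi} gives $J(s)=(b-b')^2-(\kappa/2-b')^2$. Since $b'<b<\kappa/2$, the claim follows.

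It remains to sum over $S$. The vector $\bs\xi=\bs g+\bs H$ has the same signs as $\bs z$, so $|\bs\xi^S-\bs\xi_+|_n\le C\rho$ on the image of $D_S$. For a given $\bs\xi$, let $m(\bs\xi)$ be the number of sets $S$ with this property. Since $\|\bs\xi^S-\bs\xi_+\|^2$ is the sum of the $\xi_i^2$ over $S\triangle\{i:\xi_i>0\}$,
\[
m(\bs\xi)\le\sum_Se^{(C^2\rho^2n-\|\bs\xi^S-\bs\xi_+\|^2)/\rho}=e^{C^2\rho n}\prod_{i=1}^n\bigl(1+e^{-\xi_i^2/\rho}\bigr).
\]
For $\bs g\sim\cN(0,qI_n)$ we have $\EE e^{-\xi_i^2/\rho}\le\sqrt{\rho/(2q)}$, hence $\EE\,m(\bs\xi)^2\le e^{n\,o_\rho(1)}$. When $s\le\theta^2$, we have $b'=b$, and by \eqref{eq:close} the image of $D_S$ lies in
\[
\mathcal E=\bigl\{\bs g:\ d_2\bigl(\mu^{K,\bs g},\cL(\bar K,\sqrt q\,\oZ)\bigr)\le C\rho\bigr\}.
\]
By \eqref{eq:J} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:upper}
\EE\cZ\le e^{n\,o_\rho(1)}\Bigl(\PP(\bs g\in\mathcal E)^{1/2}+e^{-n(\kappa/2-b)^2}\Bigr).
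\end{equation}

Suppose that $\cL(\bar K,\sqrt q\,\oZ)\ne\cL(\bar K)\otimes\cN(0,q)$. Some $1$-Lipschitz function $f$ with $|f|\le1$ has integrals against these two laws that differ by $2t>0$. For small $\rho$, the event $\bs g\in\mathcal E$ forces $\int f\,d\mu^{K,\bs g}$ to deviate from its mean by at least $t$. Hoeffding's inequality gives $\PP(\bs g\in\mathcal E)\le2e^{-nt^2/2}$. Then \eqref{eq:upper} contradicts \eqref{eq:lower} for small $\rho$, and (ii) is proved.

\smallskip\noindent\emph{Proof of (iii).}
Suppose that the left side exceeds the right side by $2t>0$; then $a>0$. Given $(S,\bs z)$, build $\bs p$ from $(K,\bs x,\bs v)$, let $\cC=\{\bs u:\bs u=\bs u^S,\ \bs u^\T\bs x=0,\ |\bs u|_n=a\}$, and consider the event
\[
\mathcal B(S,\bs z)=\Bigl\{\sup_{\bs u\in\cC}\bigl(\ps{\bs u,G\bs u}+2\ps{\bs p,\bs u}\bigr)>2a\bigl(a^2s+|\bs p^S|_n^2\bigr)^{1/2}+t\Bigr\}.
\]
By Lemma~\ref{lem:SF}, its probability is at most $e^{-nt^2/(4a^4)}$. It is independent of $G\bs x$, because $\EE[(\bs u^\T G\bs u)\,G\bs x]=\frac2n(\bs u^\T\bs x)\bs u=0$ for $\bs u\in\cC$. Let $\cZ'$ be obtained by inserting the indicator of $\mathcal B(S,\bs z)$ in the integral \eqref{eq:Z}. By \eqref{eq:upper},
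\[
\EE\cZ'\le2\,e^{n\,o_\rho(1)}e^{-nt^2/(4a^4)} .
\]

Now return to the set $S$ and the ball $B$ of the lower bound. By (ii), $\PP(\bar z=0)=0$, and $\bar u=0$ almost surely on $\{\bar z\le0\}$. On $\cA_n$ we therefore have $s=\PP(\bar x>0)+o(1)$ and $|(\bs u^0)^{S^c}|_n=o(1)$. For $\bs z\in B$, the pair $(\bs x,\bs v)$ is within $C\rho$ of $(\bs x^0,G\bs x^0)$. Hence $|\bs p^S|_n^2$, $\ps{\bs p,\bs u^0}$ and $\ps{\bs x,\bs u^0}$ are within $C\rho$ of $\EE[\bar p^{\,2}1_{\bar x>0}]$, $\EE\bar p\bar u$ and $0$ respectively. Projecting $(\bs u^0)^S$ orthogonally to $\bs x$ and rescaling gives a point of $\cC$ within $C\rho$ of $\bs u^0$. So, for small $\rho$, the event $\mathcal B(S,\bs z)$ occurs for every $\bs z\in B$. Thus $\cZ'$ also satisfies \eqref{eq:lower}, a contradiction for small $\rho$.
\end{proof}

\subsection{From the GOE to Wigner matrices}\label{sec:transfer}
In the next two statements, Assumptions~\ref{ass:r}--\ref{ass:4} are in force. Each statement holds on a single event of probability one, along every subsequence and for all choices of the sets and vectors. These may therefore depend on $W$ and $\bs h$.

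\begin{proposition}\label{prop:transfer}
Let $T\subset[N]$ with $|T|=o(N)$. Let $U\in\RR^{N\times2}$ have zero rows outside $T$, with $|U|_N$ bounded, and let $X\in\RR^{N\times2}$ be u.s.i. Then every weak limit of $\mu^{(\bs h,WU),\,X,\,WX}$ is admissible.
\end{proposition}

\begin{lemma}\label{lem:sparse}
\begin{enumerate}[label=(\roman*)]
\item Let $\bs u$ have $o(N)$ nonzero entries, with $|\bs u|_N\to t<\infty$ and $\mu^{\bs h,W\bs u}\to\cL(\bar h,\bar w)$ weakly. Then $\ps{\bs u,W\bs u}\to0$, $\EE\bar w^2\le t^2$ and $\EE[\bar w\,|\,\bar h]=0$.
\item If $|S|/N\to s>0$, then $\liminf\lambda_{\max}(W_{SS})\ge2\sqrt s$.
\end{enumerate}
\end{lemma}

The proofs are in Appendices~\ref{app:transfer} and \ref{app:sparse}. For the rest of this section we fix a realization for which these statements hold, $\mu^{\bs h}\to\cL(\kappa\bar r)$ in $\cP_2(\RR)$, and $\|W\|$ is bounded (see \eqref{eq:trunc}).

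\subsubsection*{Splitting a pair of vectors}
Let $\bs x,\bs u\in\RR^N$ be given along a subsequence, with $|\bs x|_N$ and $|\bs u|_N$ bounded. After extraction, $\mu^{\bs x,\bs u}$ converges weakly to a law in $\cP_2(\RR^2)$. Let $T=\{i:x_i^2+u_i^2>R_N\}$, where $R_N\to\infty$ so slowly that the second moment of $\mu^{\bs x^{T^c},\bs u^{T^c}}$ converges to that of the limit. Then $|T|=o(N)$, and in the decompositions
\[
\bs x=\bs x'+\bs x'',\qquad\bs u=\bs u'+\bs u'',\qquad\bs x''=\bs x^T,\quad\bs u''=\bs u^T,
\]
the vectors $\bs x'$ and $\bs u'$ are u.s.i. After a further extraction, $|\bs x''|_N\to t_1$, $|\bs u''|_N\to t_2$ and, weakly,
\[
\mu^{\bs h,\,W\bs x'',\,W\bs u'',\,\bs x',\,\bs u',\,W\bs x',\,W\bs u'}\longrightarrow\cL(\bar h,\bar w_1,\bar w_2,\bar x,\bar u,\bar v_1,\bar v_2).
\]
This law is admissible, with $\bar K=(\bar h,\bar w_1,\bar w_2)$, and
\begin{equation}\label{eq:w}
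\EE[\bar w_j\,|\,\bar h]=0,\qquad\EE\bar w_j^2\le t_j^2\qquad(j=1,2).
\end{equation}
Scalar products pass to the limit as soon as one factor is u.s.i.\ and the other is bounded for $|\cdot|_N$. With Lemma~\ref{lem:sparse}(i), this gives
\begin{equation}\label{eq:quad}
|\bs x|_N^2\to\EE\bar x^2+t_1^2,\qquad\ps{\bs x,W\bs x}\to\EE\bar x\bar v_1+2\,\EE\bar x\bar w_1,
\end{equation}
and likewise for $\bs u$, with $t_2,\bar v_2,\bar w_2$.

\subsection{Analysis of the solutions of the LCP}\label{sec:end}

\subsubsection*{A bound on the orthant}
We first prove that
\begin{equation}\label{eq:Lambda}
\limsup_N\Lambda_N\le\sqrt2 .
\end{equation}
Take $\bs x\succcurlyeq0$ with $|\bs x|_N=1$ along any subsequence, and split it, with $\bs u=0$. Let $q=\EE\bar x^2=1-t_1^2$. If $q=0$, then $\ps{\bs x,W\bs x}\to0$. Otherwise, the inequality $(a+w)_+^2\le a_+^2+2a_+w+w^2$ and \eqref{eq:w} give $\EE(\sqrt q\,\bar\zeta+\bar w_1)_+^2\le q/2+1-q$. By \eqref{eq:quad} and Proposition~\ref{prop:GOE}(i),
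\[
\lim\ps{\bs x,W\bs x}\le2\sqrt{q(1-q/2)}\le\sqrt2 .
\]

\subsubsection*{There are no dominant species}
Along any subsequence, let $\bs x$ be any solution of \eqref{eq:LCP}, and set $\bs y=\kappa\bs x-W\bs x-\bs h\succcurlyeq0$. From $\ps{\bs x,\bs y}=0$ we get $(\kappa-\Lambda_N)|\bs x|_N\le|\bs h|_N$, so $|\bs x|_N$ is bounded. The set $S^+=S^+(\bs x)=\{i:y_i=0\}$ is not empty, for otherwise $\bs x=0$ and $-\bs h\succ0$. Choose $\bs u$ supported in $S^+$, with $|\bs u|_N=1$ and $\ps{\bs u,W\bs u}=\lambda_{\max}(W_{S^+S^+})$, and split the pair $(\bs x,\bs u)$.

Outside $T$ we have $\bs y=\kappa\bs x'-W\bs x'-(\bs h+W\bs x'')$. So $\mu^{\bs x,\bs u,\bs y}\to\cL(\bar x,\bar u,\bar y)$ weakly, where
\[
\bar y=\kappa\bar x-\bar v_1-\bar H,\qquad\bar H=\bar h+\bar w_1 .
\]
Closed conditions pass to the limit, hence $\bar x,\bar y\ge0$ and $\bar x\bar y=\bar u\bar y=0$. Moreover $q=\EE\bar x^2>0$. Indeed, $q=0$ would give $|\bs x'|_N\to0$, then $\bar v_1=0$ and $\bar H\le0$, whereas $\EE\bar H=\EE\bar h>0$. Proposition~\ref{prop:GOE}(ii) applies and provides $b$, $\theta$ and $\oZ$. Since $\oZ$ is independent of $\bar K$,
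\begin{equation}\label{eq:w2}
\EE[\bar w_j\,|\,\bar h,\oZ]=0\qquad(j=1,2).
\end{equation}

Complementarity on $T$ reads
\[
0=\ps{\bs x'',\bs y}=\kappa|\bs x''|_N^2-\ps{W\bs x'',\bs x'}-\ps{\bs x'',W\bs x''}-\ps{\bs x'',\bs h}.
\]
The last two terms vanish in the limit, by Lemma~\ref{lem:sparse}(i) and because $\bs h$ is u.s.i. Using \eqref{eq:profile}, \eqref{eq:w2} and \eqref{eq:w}, we obtain
\[
\kappa t_1^2=\EE\bar w_1\bar x
=\frac1\theta\,\EE\Bigl[\bar w_1\bigl((\sqrt q\,\oZ+\bar h+\bar w_1)_+-(\sqrt q\,\oZ+\bar h)_+\bigr)\Bigr]
\le\frac{\EE\bar w_1^2}\theta\le\frac{t_1^2}\theta .
\]
But $\kappa\theta>\kappa^2/2>1$. Therefore $t_1=0$ and $\bar w_1=0$, and $\bs x$ is u.s.i.

\subsubsection*{Identification of the limit}
Write $\bar h=\kappa\bar r$. We now know that $\bar x=(\sqrt q\,\oZ+\kappa\bar r)_+/\theta$. By the definitions of $b$ and $\oZ$, and by Gaussian integration by parts,
\[
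bq=\sqrt q\;\EE\bar x\oZ=\frac q\theta\,\PP(\bar x>0).
\]
Together with $\theta=\kappa-b>1/\sqrt2$ and $q=\EE\bar x^2$, this shows that $(\theta,\sqrt q/\kappa,\PP(\bar x>0))$ solves \eqref{eq:sys}. By Proposition~\ref{prop:sys} it equals $(\delta,\sigma,\gamma)$, and $b=\gamma/\delta$. Consequently
\begin{equation}\label{eq:limits}
\mu^{\bs r,\bs x}\xrightarrow{\ \cP_2\ }\cL\Bigl(\bar r,\frac\kappa\delta(\sigma\oZ+\bar r)_+\Bigr),\qquad
\frac{|\{i:x_i>0\}|}N\to\gamma,\qquad
\frac{\ps{\bs x,W\bs x}}{|\bs x|_N^2}\to\frac{2\gamma}\delta .
\end{equation}
For the second limit, note that $x_i>0$ if and only if $x_i-y_i>0$, and that $\bar x-\bar y$ has no atom at $0$.

\subsubsection*{Local stability}
Put $\bar e=\bar x/\sqrt q$. Then $\EE\bar e^2=1$, $\EE\bar e\oZ=b$ and $\bar v_1=\sqrt q\,(\oZ+b\bar e)$. Define
\[
\omega=\EE\bar u\bar e,\qquad\bar u_\perp=\bar u-\omega\bar e,\qquad
\bar v_\perp=\bar v_2-\frac\omega{\sqrt q}\,\bar v_1,\qquad
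\bar p=\omega(\oZ-b\bar e)+\bar w_2 .
\]
Let $a=(\EE\bar u_\perp^2)^{1/2}$ and $m=\omega^2+a^2=1-t_2^2$. The law of $(\bar K,\bar x,\bar u_\perp,\bar v_1,\bar v_\perp)$ is admissible, with $\bar u_\perp\bar y=0$ and $\EE\bar u_\perp\bar x=0$. In particular $\EE\bar x\bar v_\perp=\EE\bar u_\perp\bar v_1$. Also $\EE\bar w_2\bar e=0$ by \eqref{eq:w2}. Expanding the limit \eqref{eq:quad} for $\bs u$ gives
\[
\lim\ps{\bs u,W\bs u}=2b\omega^2+\EE\bar u_\perp\bar v_\perp+2\,\EE\bar p\bar u_\perp .
\]
For $c\ge0$ one has $\EE[\oZ^21_{\oZ>-c}]=\PP(\oZ>-c)-ce^{-c^2/2}/\sqrt{2\pi}\le\PP(\oZ>-c)$. As $\bar r\ge0$, it follows that $\EE[\oZ^21_{\bar x>0}]\le\gamma$. The cross term in $\bar p^{\,2}$ disappears by \eqref{eq:w2}, and so
\[
\EE[\bar p^{\,2}1_{\bar x>0}]\le\omega^2(\gamma-b^2)+1-m .
\]
By Proposition~\ref{prop:GOE}(iii) and the Cauchy-Schwarz inequality in $\RR^2$,
\[
\lim\ps{\bs u,W\bs u}\le2\omega\cdot b\omega+2a\sqrt{\gamma m+1-m-b^2\omega^2}\le2\sqrt{m(\gamma m+1-m)} .
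\]
Because $\gamma\ge1/2$, the last expression is nondecreasing in $m\in[0,1]$, so it is at most $2\sqrt\gamma$. The subsequence and the solution were arbitrary, hence
\begin{equation}\label{eq:stab}
\limsup_N\ \sup_{\bs x\text{ solving }\eqref{eq:LCP}}\lambda_{\max}\bigl(W_{S^+(\bs x)S^+(\bs x)}\bigr)\le2\sqrt\gamma=2\sqrt{b\delta}<b+\delta=\kappa .
\end{equation}
The inequality is strict because $b<\delta$.

\subsubsection*{Conclusion}
By \eqref{eq:Lambda} and \eqref{eq:stab}, Proposition~\ref{prop:det} applies for all large $N$. This proves (i). Every subsequence has a further subsequence along which $\bs x_N^\star$ satisfies \eqref{eq:limits}, so \eqref{eq:limits} holds along the whole sequence. Since $\kappa/\delta=1+\gamma/\delta^2$, this gives (ii) and the first limit in (iii). The second limit follows from \eqref{eq:stab}, the inclusion $S_N\subset S^+(\bs x_N^\star)$ and Lemma~\ref{lem:sparse}(ii). \qed

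\section{Proof of Theorem~\ref{th:sharp}}\label{sec:sharp}

\subsection{Blow-up below the threshold}

\begin{lemma}\label{lem:blow}
Let $\Sigma$ be symmetric and $\bs r\succcurlyeq0$. If $\bs a^\T\Sigma\bs a>\|\bs a\|^2$ for some $\bs a\succcurlyeq0$, then some solutions of \eqref{eq:LV} blow up in finite time.
\end{lemma}

\begin{proof}
We may take $\bs a\succ0$. Let $m=\sum_ix_i$, $\psi=V/m$ and $R=\max_ir_i$. Start from a multiple of $\bs a$ so large that $\psi>2R$. As long as this inequality holds, $\dot m=2V-\bs r^\T\bs x\ge\frac32\psi m$. By \eqref{eq:lyap} and the Cauchy-Schwarz inequality, $\dot V\ge\dot m^2/m$. Hence
\[
\dot\psi\ge\frac{\dot m}m\Bigl(\frac{\dot m}m-\psi\Bigr)\ge\frac34\psi^2 .
\]
So $\psi$ stays above $2R$, and the solution cannot exist for all times.
\end{proof}

Apply the last limit in \eqref{eq:limits} to an auxiliary system with unit growth rates and a parameter $\kappa'>\sqrt2$. Since $\gamma\ge1/2$, it gives $\liminf\Lambda_N\ge1/\delta$ almost surely, where $\delta+1/(2\delta)\le\kappa'$. The latter inequality forces $\delta\to1/\sqrt2$ as $\kappa'\downarrow\sqrt2$. Thus $\liminf\Lambda_N\ge\sqrt2$ almost surely, and Lemma~\ref{lem:blow} proves Theorem~\ref{th:sharp}(i).

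\subsection{Necessity of the fourth moment}
Sufficiency in Theorem~\ref{th:sharp}(ii) is contained in Theorem~\ref{th:main}. Conversely, suppose that statement (i) of Theorem~\ref{th:main} holds almost surely for $\kappa=2$ and for $\kappa=4$. By Lemma~\ref{lem:blow}, almost surely $\Lambda_N\le2$ for large $N$. Also $\max_{i\le N}|A_{ii}|/\sqrt N\to0$ almost surely, since the diagonal entries have a second moment.

\subsubsection*{The positive tail}
Let $(\bs e_i)$ be the canonical basis. Testing $\Lambda_N$ on $\bs e_i+\bs e_N$ shows that only finitely many of the independent events $\{A_{iN}>3\sqrt N\}$, $i<N$, occur. By the second Borel-Cantelli lemma, $\sum_NN\,\PP(\chi>3\sqrt N)<\infty$, that is, $\EE\chi_+^4<\infty$.

\subsubsection*{The negative tail}
Take $\kappa=4$ and suppose that $\EE\chi_-^4=\infty$. Let $\mathcal F_N$ be generated by $A_N$ and all the diagonal entries. Let $\mathcal G_N\in\mathcal F_{N-1}$ be the event
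\[
\Lambda_{N-1}\le2,\qquad\max_{i\le N}|\Sigma_{ii}|\le\frac12,\qquad\Bigl|\sum_{i,j<N}\Sigma_{ij}\Bigr|\le\frac N4 ,
\]
where $\Sigma=\Sigma_N$. It holds almost surely for large $N$; for the last condition, use the law of the iterated logarithm off the diagonal and the law of large numbers on it.

Work on $\mathcal G_N$, with $N$ large. On the face $\{\bs x\succcurlyeq0:x_N=0\}$ we have $V(\bs x)\le\sum_ix_i-\|\bs x\|^2/4$, while $V(1,\dots,1,0)\ge N/4$. Let $\bs x$ be an $\mathcal F_{N-1}$-measurable maximizer of $V$ on this face. Then $\sum_ix_i\ge N/4$ and $\|\bs x\|^2\le16N$. The coordinates below $1/8$ contribute at most $N/8$ to the sum, and those above $256$ at most $N/16$. So
\[
\mathcal I=\{i:1/8\le x_i\le256\}\qquad\text{satisfies}\qquad|\mathcal I|\ge N/4096 .
\]
For $i\in\mathcal I$, define
\[
f_i=1+\sum_{j\ne i}\Sigma_{Nj}x_j,\qquad E_i=\{400\le f_i\le405\}\cap\{\Sigma_{Ni}<-3240\}.
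\]
On $E_i$ we have $\partial_NV(\bs x)=f_i+\Sigma_{Ni}x_i<0$, so $\bs x$ solves \eqref{eq:LCP}. On the other hand, since $\partial_iV(\bs x)=0$,
\[
V\bigl(\bs x+x_i(\bs e_N-\bs e_i)\bigr)-V(\bs x)=x_if_i-\frac{2-\Sigma_{ii}-\Sigma_{NN}}2\,x_i^2\ge x_i\Bigl(f_i-\frac32x_i\Bigr)>0 .
\]
If in addition $\Lambda_N\le2$, then $V$ has a global maximizer on $\RR_+^N$, which is a second solution of \eqref{eq:LCP}.

It remains to show that $\mathcal G_N\cap\bigcup_iE_i$ occurs infinitely often. Condition on $\mathcal F_{N-1}$. In $f_i$, the sum over $j\notin\mathcal I$ has variance at most $1$, so it lies in $[-2,2]$ with probability at least $3/4$. The sum over $\mathcal I\setminus\{i\}$ is independent of it, has weights $O(N^{-1/2})$, and has a variance between a positive constant and $1$. By Lindeberg's central limit theorem, it lies in $[401,402]$ with a probability bounded below, uniformly for large $N$. Hence $E_i$ has conditional probability at least $c_0p_N$, where $c_0>0$ and $p_N=\PP(\chi<-12960\sqrt N)$. For $i\ne j$, the event $E_i\cap E_j$ has conditional probability at most $p_N^2$. Since $\EE\chi^2<\infty$ implies $Np_N\to0$, there is $c_1>0$ such that
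\[
\PP\Bigl(\bigcup_{i\in\mathcal I}E_i\Bigm|\mathcal F_{N-1}\Bigr)\ge c_0|\mathcal I|p_N-N^2p_N^2\ge c_1Np_N\qquad\text{on }\mathcal G_N
\]
for large $N$. As $\EE\chi_-^4=\infty$, the series $\sum_NNp_N$ diverges. By L\'evy's conditional Borel-Cantelli lemma, \eqref{eq:LCP} almost surely has at least two solutions for infinitely many $N$. This contradiction ends the proof. \qed

\appendix
\section{Theorem~\ref{th:main}: remaining proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}
The function $f(t)=\frac12\log((\kappa-t)^2+\tau)$ is Lipschitz. By the Hoffman-Wielandt inequality, $n^{-1}\operatorname{tr}f(G_{SS})$ is a Lipschitz function of the underlying standard Gaussian variables, with constant $C_\tau/n$. It exceeds its mean by $\tau$ with probability at most $e^{-c_\tau n^2}$, which allows a union bound over the $2^n$ sets $S$.

Let $\Phi_\tau(s)=s\int f(\sqrt s\,t)\,\mu_{sc}(dt)$. Along any sequence with $|S|/n\to s$, the mean converges to $\Phi_\tau(s)$. This is Wigner's theorem if $s>0$; if $s=0$, the mean is $O(|S|/n)$. So the mean is $\Phi_\tau(|S|/n)+o(1)$, uniformly in $S$. Finally, $\Phi_\tau$ decreases to the continuous function $\Phi$ as $\tau\downarrow0$, uniformly on $[0,1]$ by Dini's theorem. Take $\eta(\tau)=2\tau+\max(\Phi_\tau-\Phi)$. \qed

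\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}
For a large integer $L$, let $\chi_L$ be the variable $\chi1_{|\chi|\le L}$, centered and normalized to unit variance. Applying this transformation to the off-diagonal entries of $A_N$, setting the diagonal to zero and dividing by $\sqrt N$ defines a matrix $W^L=W_N^L$.

The theorem of Bai and Yin \cite{BY}, \cite[Chapter 5]{BS} concerns symmetric arrays with independent entries, whose diagonal entries are i.i.d.\ with a second moment and whose off-diagonal entries are i.i.d.\ and centered, with variance $v$ and a finite fourth moment. It states that the norm of the $N\times N$ corner, divided by $\sqrt N$, tends almost surely to $2\sqrt v$. Since $\EE(\chi-\chi_L)^2\to0$, we have almost surely
\begin{equation}\label{eq:trunc}
\limsup_N\|W\|\le2,\qquad\limsup_N\|W^L\|\le2,\qquad\lim_{L\to\infty}\limsup_N\|W-W^L\|=0 .
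\end{equation}

Fix $L$, set $\mathcal Q_n=[-L,L]^{n\times2}$, and let $\nu\in\cP_2(\RR^7)$ be a law that is \emph{not} admissible. There is $\eps>0$ such that \eqref{eq:adm} fails for all large $n$ and all $K$. The first three steps below exclude a weak neighborhood of $\nu$.

\subsubsection*{From $d_2$ to the weak topology}
Let $\beta\in(0,1/2)$. Choose a ball $B\subset\RR^7$ with $\nu(\partial B)=0$, so large that $\mu=\nu$ satisfies
\[
\mu(B)>1-\beta,\qquad d_2\bigl(\mu(\cdot\,|\,B),\nu\bigr)<\eps/2 .
\]
These inequalities then hold for all $\mu$ in a weak neighborhood of $\nu$. This neighborhood contains a set $\{\Psi<4\eta\}$, where $\eta>0$ and
\[
\Psi(\mu)=\sum_{l}\Bigl(\int f_l\,d\mu-\int f_l\,d\nu\Bigr)^2
\]
for finitely many smooth, compactly supported functions $f_l$. For a symmetric $n\times n$ matrix $M$ and $K\in\RR^{n\times3}$, put
\[
\Delta(M,K)=\min_{X\in\mathcal Q_n}\Psi\bigl(\mu^{K,X,MX}\bigr).
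\]
Suppose that $\|G\|\le3$ and $\Delta(G,K)<4\eta$, with minimizer $X$. Let $J$ be the set of rows of $(K,X,GX)$ that lie in $B$, let $m=|J|>(1-\beta)n$, and let $G'=\sqrt{n/m}\,G_{JJ}$. Since $X$ is bounded, $|G'X_J-(GX)_J|_m\le CL\sqrt\beta$ with an absolute constant $C$. For small $\beta$ we get $d_2(\mu^{K_J,X_J,G'X_J},\nu)<\eps$. For each fixed $J$, the matrix $G'$ has the law of $G_m$, so such an $X_J$ exists with probability less than $e^{-\eps n/2}$. There are at most $(e/\beta)^{\beta n}$ sets $J$. Fixing $\beta$ small enough, we obtain $\Psi$ and $\eta$ such that
\begin{equation}\label{eq:weak}
\sup_K\PP\bigl(\Delta(G_n,K)<4\eta\bigr)\xrightarrow[n\to\infty]{}0 .
\end{equation}
From now on, constants may depend on $L$, $\Psi$, $\eta$ and the law of $\chi$, but not on $K$.

\subsubsection*{Lindeberg's replacement}
An entry $M_{ij}=M_{ji}$ affects only rows $i$ and $j$ of $MX$. Therefore the first three derivatives of $n\Psi(\mu^{K,X,MX})$ with respect to this entry are bounded, uniformly in $n$, $M$, $K$ and $X\in\mathcal Q_n$. For an integer $k\ge2$, let
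\[
F(M)=-\frac1{kn}\log\sum_X\exp\bigl(-kn\,\Psi(\mu^{K,X,MX})\bigr),
\]
where $X$ runs over the $(2kL+1)^{2n}$ points of $\mathcal Q_n$ with entries in $k^{-1}\mathbb Z$. Then
\[
|F(M)-\Delta(M,K)|\le C(\|M\|+\log k)/k ,
\]
and the first three derivatives of $F$ in any one entry are bounded by $C_k/n$. Replace the entries of $G_n$ by those of $W_n^L$, one at a time. Off the diagonal the first two moments agree, so by Taylor's formula each replacement changes $\EE F$ by $O(n^{-5/2})$. Each diagonal replacement changes it by $O(n^{-3/2})$. The total is $O(n^{-1/2})$ for fixed $k$. The expected norms of $G_n$ and $W_n^L$ are bounded. Letting $n\to\infty$ and then $k\to\infty$ gives
\[
\sup_K\bigl|\EE\Delta(W_n^L,K)-\EE\Delta(G_n,K)\bigr|\to0 .
\]
By \eqref{eq:weak}, $\EE\Delta(W_n^L,K)\ge3\eta$ for all large $n$ and all $K$. Changing one entry of $W_n^L$ changes $\Delta$ by at most $Cn^{-3/2}$. The bounded differences inequality thus provides $c>0$ such that, for large $n$,
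\begin{equation}\label{eq:exp}
\sup_K\PP\bigl(\Delta(W_n^L,K)<2\eta\bigr)\le e^{-cn}.
\end{equation}

\subsubsection*{Freezing the localized part}
Let $\alpha\in(0,1/2)$. For each $T\subset[N]$ with $|T|\le\alpha N$, consider the matrices $U$ with zero rows outside $T$ and $|U|_N\le L$. They admit an $\alpha$-net for $|\cdot|_N$ with at most $(3L/\alpha)^{2\alpha N}$ points. Fix $T$ and a point $U_0$ of this net, and put
\[
J=T^c,\qquad W'=\sqrt{N/|J|}\;W^L_{JJ},\qquad K=(\bs h,W^LU_0)_J .
\]
The matrix $K$ only depends on $\bs h$ and $W^L_{JT}$. It is therefore independent of $W'$, which has the law of $W^L_{|J|}$. By \eqref{eq:exp}, the probability that $\Delta(W',K)<2\eta$ for some pair $(T,U_0)$ is at most
\[
(e/\alpha)^{\alpha N}(3L/\alpha)^{2\alpha N}e^{-cN/2},
\]
which is summable when $\alpha$ is small. Moreover, if $\|W^L\|\le3$, $|U-U_0|_N\le\alpha$ and $X\in\mathcal Q_N$, then
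\[
\bigl|\Psi\bigl(\mu^{(\bs h,W^LU),X,W^LX}\bigr)-\Psi\bigl(\mu^{K,X_J,W'X_J}\bigr)\bigr|\le C\sqrt\alpha ,
\]
because the $f_l$ are bounded and Lipschitz. Choose $\alpha$ so that also $C\sqrt\alpha\le\eta$. By the Borel-Cantelli lemma, almost surely for large $N$,
\[
\Psi\bigl(\mu^{(\bs h,W^LU),X,W^LX}\bigr)\ge\eta
\]
for all $X\in\mathcal Q_N$ and all $U$ with $|U|_N\le L$ and at most $\alpha N$ nonzero rows.

\subsubsection*{Removing the truncations}
The weak topology has a countable base. So countably many of the open sets $\{\Psi<\eta\}$ cover the non-admissible laws of $\cP_2(\RR^7)$. All the weak limits under consideration belong to $\cP_2(\RR^7)$, by Fatou's lemma. Hence, almost surely and for every large $L$, the proposition holds with $W^L$ in place of $W$, provided $X\in\mathcal Q_N$ and $|U|_N\le L$.

Now let $U$ and $X$ be as in the proposition, with weak limit $\nu$. Let $X^L$ be $X$ with its entries clipped to $[-L,L]$. Along the same subsequence, let $\nu_L$ be a weak limit point of $\mu^{(\bs h,W^LU),X^L,W^LX^L}$. It is admissible for large $L$. By lower semicontinuity,
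\[
d_2(\nu_L,\nu)\le\limsup_N\bigl(|(W-W^L)U|_N+|X-X^L|_N+|WX-W^LX^L|_N\bigr).
\]
The right side tends to $0$ as $L\to\infty$, by \eqref{eq:trunc} and because $X$ is u.s.i. Admissible laws form a closed set, so $\nu$ is admissible. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
(i) Fix $L$, $\eps>0$ and a continuous function $f$ with compact support. Let $T$ be deterministic, and let $\bs u$ be a deterministic vector supported in $T$ with $|\bs u|_N=1$. Each of the inequalities
\[
|\ps{\bs u,W^L\bs u}|\le\eps,\qquad|\ps{f(\bs h),W^L\bs u}|\le\eps,\qquad|(W^L\bs u)^{T^c}|_N^2\le1+\eps
\]
fails with probability at most $2e^{-cN}$, where $c>0$ does not depend on $T$ or $\bs u$. For the first two, this is Hoeffding's inequality, conditionally on $\bs h$. For the third it is Bernstein's inequality: the coordinates of $W^L\bs u$ outside $T$ are independent, centered, of variance one and uniformly sub-Gaussian.

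Take a union bound over the sets with $|T|\le\alpha N$ and over $\eps$-nets of the corresponding spheres, with $\alpha$ small. Almost surely for large $N$, the three inequalities then hold for all such $T$ and $\bs u$, with $C_f\,\eps$ in place of $\eps$. Let $\eps\to0$ and $L\to\infty$ along sequences, and use \eqref{eq:trunc} and homogeneity. For the vectors of the lemma, with support $T$, we get
\[
\ps{\bs u,W\bs u}\to0,\qquad\ps{f(\bs h),W\bs u}\to0,\qquad\limsup|(W\bs u)^{T^c}|_N\le t ,
\]
simultaneously for $f$ in a countable family that is dense for the uniform norm. The second limit gives $\EE f(\bar h)\bar w=0$ for these $f$, hence $\EE[\bar w\,|\,\bar h]=0$. The rows in $T$ do not affect weak limits, so the third bound and Fatou's lemma give $\EE\bar w^2\le t^2$.

(ii) Let $f(t)=(t-2+\eps)_+$. By Wigner's theorem, $m^{-1}\EE\operatorname{tr}f(W_m^L)$ has a positive limit. For a convex Lipschitz function $f$ and bounded independent entries, a deviation of $m^{-1}\operatorname{tr}f(W_m^L)$ from its mean by a fixed amount has probability at most $e^{-cm^2}$ for large $m$ \cite[Theorem 1.1]{GZ}. Thus $\PP(\lambda_{\max}(W_m^L)\le2-\eps)\le e^{-cm^2}$. By a union bound, almost surely for large $N$,
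\[
\lambda_{\max}(W^L_{SS})\ge(2-\eps)\sqrt{|S|/N}\qquad\text{for all $S$ with }|S|\ge\eps N .
\]
Let $\eps\to0$ and $L\to\infty$, using \eqref{eq:trunc}. \qed

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{survey} I.~Akjouj, M.~Barbier, M.~Clenet, W.~Hachem, M.~Ma\"ida, F.~Massol, J.~Najim and V.~C. Tran. Complex systems in ecology: a guided tour with large Lotka-Volterra models and random matrices. arXiv:2212.06136.

\bibitem{AHMN} I.~Akjouj, W.~Hachem, M.~Ma\"ida and J.~Najim. Equilibria of large random Lotka-Volterra systems with vanishing species: a mathematical approach. \emph{J. Math. Biol.} 89, 2024. Numbering as in arXiv:2302.07820, version dated August 1, 2023.

\bibitem{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Second edition, Springer, 2010.

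\bibitem{BY} Z.~D. Bai and Y.~Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.} 16:1729--1741, 1988.

\bibitem{BBC} G.~Biroli, G.~Bunin and C.~Cammarota. Marginally stable equilibria in critical ecosystems. \emph{New J. Phys.} 20:083051, 2018.

\bibitem{Bun} G.~Bunin. Ecological communities with Lotka-Volterra dynamics. \emph{Phys. Rev. E} 95:042414, 2017.

\bibitem{CFM} M.~Celentano, Z.~Fan and S.~Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. \emph{Ann. Statist.} 51, 2023.

\bibitem{Cha} S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213.

\bibitem{DK} R.~Dwivedi and T.~Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971.

\bibitem{FLD} Y.~V. Fyodorov and P.~Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. \emph{J. Stat. Phys.} 154:466--490, 2014.

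\bibitem{Gal} T.~Galla. Dynamically evolved community size and stability of random Lotka-Volterra ecosystems. \emph{Europhys. Lett.} 123:48004, 2018.

\bibitem{GH} M.-Y. Gueddari and W.~Hachem. Spin glass analysis of the invariant distribution of a Lotka-Volterra SDE with a large random interaction matrix. arXiv:2510.15754.

\bibitem{GHN} M.-Y. Gueddari, W.~Hachem and J.~Najim. Elliptic Approximate Message Passing and an application to theoretical ecology. arXiv:2402.08271.

\bibitem{GZ} A.~Guionnet and O.~Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5:119--136, 2000.

\bibitem{Hac} W.~Hachem. Approximate Message Passing for sparse matrices with application to the equilibria of large ecological Lotka-Volterra systems. arXiv:2302.09847.

\bibitem{HoSi} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

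\bibitem{HS} B.~Huang and M.~Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

\bibitem{Loj} S.~\L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 115--117, 1984.

\bibitem{MR} A.~Montanari and E.~Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. \emph{IEEE Trans. Inform. Theory} 62:1458--1484, 2016.

\bibitem{Ros} V.~Ros, F.~Roy, G.~Biroli, G.~Bunin and A.~M. Turner. Generalized Lotka-Volterra equations with random, nonreciprocal interactions: the typical number of equilibria. \emph{Phys. Rev. Lett.} 130:257401, 2023.

\bibitem{SS} M.~Sawhney and M.~Sellke. Free energy universality of spherical spin glasses. arXiv:2408.13701.

\bibitem{Tak} Y.~Takeuchi. \emph{Global Dynamical Properties of Lotka-Volterra Systems}. World Scientific, 1996.

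\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
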